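# Value functions for trilevel optimization problems with optimistic and pessimistic levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

A trilevel problem has two followers, and the ties of each can be read optimistically or pessimistically. For continuous parametric data on compact boxes, with a solvable middle-level problem, we determine exactly which functions occur as top-level objectives and as optimal value functions in the four resulting models. Only one model always has a Borel optimal value: the model of Li, Wan, Chen and Zhao, in which the lower-level favors the middle-level and the middle-level opposes the top-level. For smooth data its value can be computed from approximate evaluations with two nested limits, and in general not with one. No finite number of limits suffices in the other three models, including the fully optimistic one. In the fully pessimistic model, Lebesgue measurability of all optimal value functions is independent of ZFC. The negative results hold with two affine objectives and a jointly convex $C^\infty$ lower-level objective. Finally, we characterize the optimal value functions for every number of levels $k\ge3$ and all $2^{k-1}$ conventions.

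*Keywords:* Pessimistic trilevel optimization, value function, Baire class, projective hierarchy.
*2020 MSC:* 90C31, 91A65, 03E15.

## 1. Introduction

Let $X,Y,Z$ be compact boxes, let $\Theta\subset R^q$ be a nonempty compact set of parameters, and let $f_1,f_2,f_3$ be continuous on $\Theta\times X\times Y\times Z$. The top-level chooses $x\in X$, then the middle-level chooses $y\in Y$, and then the lower-level chooses $z\in Z$. We write $u=(\theta,x)\in U=\Theta\times X$ and $w=(y,z)\in W=Y\times Z$.

Li, Wan, Chen and Zhao [9] studied the pessimistic trilevel optimization problem with middle-level problem being pessimistic (PTOPM). With box constraints it reads

$$\inf_{x\in X}\ \max_{w\in\psi_o(u)} f_1(u,w),\tag{1.1}$$

where

$$\psi_o(u)=\arg\min_{y,z}\{f_2(u,y,z): y\in Y,\ z\in\psi(u,y)\},\tag{1.2}$$

$$\psi(u,y)=\arg\min_{z\in Z}f_3(u,y,z).\tag{1.3}$$

The model is pessimistic in (1.1) but optimistic in (1.2), so it is one of four possible combinations. The results of [9] assume stability properties of the middle-level solution map, and these make the objective in (1.1) continuous (Remark 3.6). We ask what this objective and the optimal value can be without such assumptions, and whether anything distinguishes the combination chosen in [9] from the other three.

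We use the following notation, where $o$ stands for optimistic and $p$ for pessimistic.

(1) The graph of the lower-level solution map is
$$\Gamma=\{(u,y,z):z\in\psi(u,y)\}.$$
It is compact and has nonempty sections $\Gamma(u)\subset W$.

(2) The middle-level objectives and values, for $\tau\in\{o,p\}$, are
$$F_o(u,y)=\min_{z\in\psi(u,y)}f_2(u,y,z),\qquad F_p(u,y)=\max_{z\in\psi(u,y)}f_2(u,y,z),\qquad v_\tau(u)=\inf_{y\in Y}F_\tau(u,y).$$

(3) The middle-level solution sets are
$$\psi_\tau(u)=\{(y,z)\in\Gamma(u):f_2(u,y,z)=F_\tau(u,y)=v_\tau(u)\}.$$
For $\tau=o$ this is the nonempty compact set (1.2). Whenever $\tau=p$ is used, we assume that $\psi_p(u)\ne\emptyset$ for all $u$.

(4) The top-level objectives and optimal values are
$$\varphi_{o\tau}(u)=\inf_{w\in\psi_\tau(u)}f_1(u,w),\qquad \varphi_{p\tau}(u)=\sup_{w\in\psi_\tau(u)}f_1(u,w),\qquad V_{\sigma\tau}(\theta)=\inf_{x\in X}\varphi_{\sigma\tau}(\theta,x).$$

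Thus PTOPM is the model $po$. We prove that a bounded function occurs if and only if it satisfies the corresponding condition below for every $t\in R$.

| Model | Top-level objective | Optimal value | Nested limits needed for smooth data |
|---|---|---|---|
| $po$ | $\{\varphi<t\}$ is $F_\sigma$ | $\{V<t\}$ is $F_\sigma$ | two |
| $oo$ | $\{\varphi>t\}$ is $F_\sigma$ | $\{V<t\}$ is analytic | no finite number |
| $op$ | $\{\varphi<t\}$ is analytic | $\{V<t\}$ is analytic | no finite number |
| $pp$ | $\{\varphi>t\}$ is analytic | $\{V<t\}$ is $\boldsymbol\Sigma^1_2$ | no finite number |

The first row is special because $\varphi_{po}<t$ is a strict inequality between two lower semicontinuous functions. Such an inequality defines a $\sigma$-compact set, which remains $\sigma$-compact when $x$ is eliminated.

The closest earlier work is that of Bolte, Le, Pauwels and Vaiter [4] on two levels. Using Whitney's theorem on zero sets, they represent every proper lower semicontinuous function with closed domain by a smooth bilevel problem. They also characterize the polynomial case, and remark that minimization may destroy Borel measurability. We borrow from them the idea of encoding closed sets in a follower's ties. For continuous data on compact boxes, however, bilevel value functions are always semicontinuous, so the distinctions above begin at three levels.

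For measurable data, non-Borel values are classical in dynamic programming [2, 3], and set-theoretic axioms enter the study of parametrized games [11]. In our setting ordinary minimization and maximization preserve continuity, and all irregularity comes from ties. For optimistic linear problems, Jeroslow [6] and Sugishita and Carvalho [13, 14] relate the number of levels to the polynomial hierarchy. Theorem 5.1 is a counterpart for smooth problems and the projective hierarchy. We know of no earlier classification of this kind for three or more levels.

Section 2 collects the tools. Section 3 characterizes the middle-level solution maps and the top-level objectives. Section 4 treats the optimal value and its computation, and Section 5 treats more levels.

## 2. Preliminaries

All sets below lie in closed subsets of Euclidean spaces. We abbreviate lower and upper semicontinuous to lsc and usc.

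**Definition 2.1.** Let $\Sigma_0$ be the class of $F_\sigma$ sets. For $d\ge1$, let $\Sigma_d$ be the projective class $\boldsymbol\Sigma^1_d$ of [7], so that $\Sigma_1$ consists of the analytic sets. A set is in $\Delta_d$ if both it and its complement are in $\Sigma_d$. We denote by $\mathcal L_d$ the class of bounded real functions $h$ with $\{h<t\}\in\Sigma_d$ for all $t\in R$.

**Proposition 2.2** ([7, Sections 13, 14, 21, 24 and 37]).

(i) *For $d\ge1$, the class $\Sigma_d$ contains the Borel sets and is closed under countable unions, countable intersections, continuous preimages and projections. The class $\Delta_d$ is a $\sigma$-algebra, and $\Sigma_d\subset\Delta_{d+1}$.*

(ii) *For $d\ge0$, every $\Sigma_{d+1}$ subset of a space $S$ is the projection of the complement of a $\Sigma_d$ subset of $S\times[0,1]$.*

(iii) *$\Delta_1$ is the class of Borel sets. The Cantor set has an analytic subset that is not Borel. Analytic sets are Lebesgue measurable.*

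(iv) *Every Borel subset of $S$ is the one-to-one projection of a $G_\delta$ subset of $S\times[0,1]$.*

(v) *A real function is of Baire class one, that is, a pointwise limit of continuous functions, if and only if the preimage of every open set is $F_\sigma$.*

In (ii) and (iv) we have identified the Baire space with the irrationals of $[0,1]$, which form a $G_\delta$ set.

**Lemma 2.3.** *Let $d\ge0$ and let $h:S\to[0,1]$ belong to $\mathcal L_{d+1}$. There is a $\Sigma_d$ set $B\subset S\times[0,1]^2$ such that, for every $u\in S$,*
$$h(u)=\min\{s:(s,\xi)\in[0,1]^2,\ (u,s,\xi)\notin B\}.\tag{2.1}$$

*Proof.* We have $h(u)\le s$ if and only if, for every rational $r$, either $h(u)<r$ or $s\ge r$. Hence $\{(u,s)\in S\times[0,1]:h(u)\le s\}$ is in $\Sigma_{d+1}$. Apply Proposition 2.2(ii) to this set. □

**Lemma 2.4.** *Let $K\subset R^N$ be compact and let $a:K\to[0,1]$ be usc. There is a convex function $f\in C^\infty(R^{N+1})$ such that*
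$$\arg\min_{z\in[0,1]}f(\zeta,z)=[0,a(\zeta)]\qquad\text{for all }\zeta\in K.$$

*Proof.* Enumerate the functions $b_n(\zeta)=r_n+L_n\|\zeta-c_n\|^2$ that have positive rational $r_n,L_n$, have rational center $c_n$, and satisfy $b_n\ge a$ on $K$.

We claim that $\inf_n b_n=a$ on $K$. Fix $\zeta_0\in K$ and a rational $r>a(\zeta_0)$. Choose a rational $\eta>0$ such that $a<r$ at all points of $K$ within distance $2\eta$ of $\zeta_0$. For rational $c$ with $\|c-\zeta_0\|<\eta$, the function $r+\eta^{-2}\|\zeta-c\|^2$ majorizes $a$ on $K$. Its value at $\zeta_0$ tends to $r$ as $c\to\zeta_0$, which proves the claim.

Put $\rho(s)=\int_0^se^{-1/t}dt$ for $s>0$ and $\rho(s)=0$ otherwise. Then $\rho$ is smooth and convex, and $0\le\rho'\le1$. Let $g_n(\zeta,z)=\rho(z-b_n(\zeta))$. Its Hessian is a positive semidefinite matrix minus $2L_n\rho'\,\mathrm{diag}(I_N,0)$, so $g_n+L_n\|\zeta\|^2$ is convex.

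Choose $\varepsilon_n>0$ so that all derivatives of order at most $n$ of $\varepsilon_n(g_n+L_n\|\zeta\|^2)$ are bounded by $2^{-n}$ on the ball of radius $n$. Then
$$f=\sum_n\varepsilon_n\big(g_n+L_n\|\zeta\|^2\big)$$
is smooth and convex. For $\zeta\in K$, the part $\sum_n\varepsilon_ng_n$ that depends on $z$ is nonnegative, and it vanishes exactly when $z\le\inf_nb_n(\zeta)=a(\zeta)$. □

## 3. Characterization of the top-level objective

Our necessary conditions hold for all continuous data. Sufficiency is proved within a much smaller class.

**Definition 3.1.** An instance is *standard* if $Z=[0,1]$, the functions $f_1,f_2$ are affine, and $f_3$ is $C^\infty$ and jointly convex in $(\theta,x,y,z)$.

A standard instance satisfies the lower-level convexity and Slater assumptions of [9].

**Proposition 3.2.**

(i) *For every closed $D\subset U\times W$, the set $\{u:(\{u\}\times\psi_o(u))\cap D=\emptyset\}$ is $F_\sigma$.*

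(ii) *The graphs of $\psi_o$ and $\psi_p$ are $G_\delta$. So is the set $\{(u,y):F_p(u,y)=v_p(u)\}$.*

*Proof.* (i) Let $m_D(u)=\min\{f_2(u,w):(u,w)\in\Gamma\cap D\}$, with $\min\emptyset=+\infty$. Its sublevel sets are projections of compact sets, so $m_D$ is lsc. In particular $v_o=m_{U\times W}$ is lsc. The set in question equals
$$\{v_o<m_D\}=\bigcup_{r\in\mathbb Q}\big(\{v_o\le r\}\cap\{m_D>r\}\big).$$
Each term is the intersection of a closed set and an open set, so the union is $F_\sigma$.

(ii) If $g$ is usc, then $\{g\le0\}=\bigcap_n\{g<1/n\}$ is $G_\delta$. This applies to $gph\,\psi_o=\Gamma\cap\{f_2-v_o\le0\}$.

The function $F_p$ is usc because $\Gamma$ is compact, and $v_p$ is usc as an infimum of usc functions. The equality $F_p(u,y)=v_p(u)$ holds if and only if, for every rational $r$, either $v_p(u)\ge r$ or $F_p(u,y)<r$. This is a $G_\delta$ condition. Intersecting with $\Gamma\cap\{F_p-f_2\le0\}$ gives $gph\,\psi_p$. □

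These are the only restrictions on the decisions of the middle-level. Let $\pi(y,z)=y$.

**Theorem 3.3.** *Let $\Psi:U\to2^Y$ have nonempty values.*

(i) *There is an instance with $\pi(\psi_o(u))=\Psi(u)$ for all $u$ if and only if $\Psi$ is compact-valued and $\{u:\Psi(u)\subset O\}$ is $F_\sigma$ for every open $O$.*

(ii) *There is an instance with $\pi(\psi_p(u))=\Psi(u)$ for all $u$ if and only if $gph\,\Psi$ is $G_\delta$.*

*In both cases the instance can be chosen standard, with $\pi$ one-to-one on each $\psi_\tau(u)$.*

*Proof.* Necessity follows from Proposition 3.2, with $D=U\times(Y\setminus O)\times Z$ in (i). We prove sufficiency.

(i) For each finite union $O$ of rational open balls, write $\{u:\Psi(u)\subset O\}$ as a countable union of closed sets, and pair each of them with the closure of $O$. This gives a sequence of pairs of closed sets $(D_n,C_n)_{n\ge1}$ with two properties:

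- If $u\in D_n$, then $\Psi(u)\subset C_n$.
- If $y\notin\Psi(u)$, then $u\in D_n$ and $y\notin C_n$ for some $n$.

The second property uses the compactness of $\Psi(u)$. Define
$$a(u,y)=\sum_{n\ge1}2^{-n}\,1_{D_n}(u)\,1_{C_n}(y).$$
This is a uniform limit of usc functions, so it is usc. We have $a(u,y)\le\sum_n2^{-n}1_{D_n}(u)$, with equality exactly when $y\in\Psi(u)$.

Lemma 2.4 gives $f_3$ with $\psi(u,y)=[0,a(u,y)]$. With $f_2=-z$ we obtain $\psi_o(u)=\{(y,a(u,y)):y\in\Psi(u)\}$.

(ii) Write the complement of $gph\,\Psi$ as $\bigcup_{n\ge1}E_n$ with $E_n$ closed. The function $a=\sum_n2^{-n}1_{E_n}$ is usc and vanishes exactly on $gph\,\Psi$. Take $f_3$ from Lemma 2.4 and $f_2=z$. Then $F_p=a$, $v_p=0$ and $\psi_p(u)=\Psi(u)\times\{0\}$. □

**Theorem 3.4.** *Let $h:U\to R$ be bounded.*

(i) *$h$ occurs as $\varphi_{po}$ if and only if $h\in\mathcal L_0$. It occurs as $\varphi_{oo}$ if and only if $-h\in\mathcal L_0$.*

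(ii) *$h$ occurs as $\varphi_{op}$ if and only if $h\in\mathcal L_1$. It occurs as $\varphi_{pp}$ if and only if $-h\in\mathcal L_1$.*

(iii) *$h$ occurs as $\varphi_{oo}=\varphi_{po}$ with $\psi_o$ single-valued if and only if $h$ is of Baire class one. It occurs as $\varphi_{op}=\varphi_{pp}$ with $\psi_p$ single-valued if and only if $h$ is Borel.*

*Each representation can be chosen standard, with $Y=[0,1]^2$ and with the extremum over $\psi_\tau(u)$ attained for every $u$.*

*Proof.* Replacing $f_1$ by $-f_1$ turns $\varphi_{o\tau}$ into $-\varphi_{p\tau}$. It is therefore enough to prove the first statements of (i) and (ii), together with (iii). For sufficiency, an increasing affine rescaling of $f_1$ lets us assume $0\le h\le1$. We then take $f_1=y_1$ and apply Theorem 3.3 to a suitable $\Psi$.

(i) Since $\psi_o(u)$ is compact, $\varphi_{po}(u)<t$ holds if and only if $\{u\}\times\psi_o(u)$ misses $\{f_1\ge t\}$. So $\varphi_{po}\in\mathcal L_0$ by Proposition 3.2(i).

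Conversely, let $h\in\mathcal L_0$ and put $\Psi(u)=[0,h(u)]\times\{0\}$. For open $O\subset R^2$ we have $\{u:\Psi(u)\subset O\}=\{h<t\}$, where $t=\inf\{s\ge0:(s,0)\notin O\}\in[0,\infty]$. Theorem 3.3(i) applies and gives $\varphi_{po}=h$.

(ii) The set $\{\varphi_{op}<t\}$ is the projection of the Borel set $gph\,\psi_p\cap\{f_1<t\}$, so it is analytic.

Conversely, let $h\in\mathcal L_1$ and take the $F_\sigma$ set $B$ of Lemma 2.3. The map $\Psi(u)=\{y:(u,y)\notin B\}$ has nonempty values and a $G_\delta$ graph. Theorem 3.3(ii) and (2.1) give $\varphi_{op}=h$.

(iii) If $\psi_o$ is single-valued, then $h,-h\in\mathcal L_0$, so $h$ is of Baire class one by Proposition 2.2(v). Conversely, for such $h$, Theorem 3.3(i) applies to $\Psi(u)=\{(h(u),0)\}$.

If $\psi_p$ is single-valued, then $h,-h\in\mathcal L_1$, so $h$ is Borel by Proposition 2.2(iii). Conversely, the graph of a Borel function $h$ is the one-to-one projection of a $G_\delta$ set $G\subset U\times[0,1]^2$. The section of $G$ at $u$ is a single point with first coordinate $h(u)$. Apply Theorem 3.3(ii) with $gph\,\Psi=G$. □

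The next example has scalar variables and a linear program at the lower level.

**Example 3.5.** Let $E_1,E_2,\dots$ be closed subsets of $U$. By Whitney's theorem (see [4, Theorem A.1]), there is a $C^\infty$ function $c\ge0$ whose zero set is the closed set $(U\times\{0\})\cup\bigcup_n(E_n\times\{1/n\})$. Take
$$X=Y=Z=[0,1],\qquad f_2=-yz,\qquad f_3=c(u,y)\,z.\tag{3.1}$$
If $n$ is the least index with $u\in E_n$, then $\psi_o(u)=\{(1/n,1)\}$. If there is no such index, then $\psi_o(u)=\{(y,z)\in W:yz=0\}$.

Now omit the parameter, let $f_1=1-z$, and let the $E_n$ be the rational singletons in $[0,1]$. The objective $\varphi_{po}$ of PTOPM is then $0$ at rational $x$ and $1$ at irrational $x$.

**Remark 3.6.** The necessary conditions for $\tau=o$ use only that $\Gamma$ is compact with nonempty sections. They therefore hold for the inequality-constrained model of [9] whenever its feasible set has these properties.

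The existence theorem [9, Theorem 4.2] assumes that the solution map of the KKT reformulation of the middle-level problem is lsc. Its projection $\psi_o$ is then lsc. This makes $v_o$ usc, hence continuous, and so $gph\,\psi_o$ is closed. By Berge's theorem $\varphi_{po}$ is continuous. Thus, for compact $\Gamma$, that hypothesis reaches only the continuous members of $\mathcal L_0$.

## 4. Characterization theorem of optimal value

We now minimize over $x$ and obtain the main result for three levels.

**Theorem 4.1.** *Fix a nonempty compact set $\Theta\subset R^q$. Over all continuous instances on compact boxes, with $\psi_p$ nonempty-valued in the models $op$ and $pp$, the optimal value functions on $\Theta$ form exactly the following classes:*
$$\{V_{po}\}=\mathcal L_0,\qquad\{V_{oo}\}=\{V_{op}\}=\mathcal L_1,\qquad\{V_{pp}\}=\mathcal L_2.$$
*Every function in the relevant class is obtained from a standard instance with $X=Y=[0,1]^2$ in which all infima and suprema defining that model are attained.*

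*Proof.* The set $\{V_{\sigma\tau}<t\}$ is the projection of $\{\varphi_{\sigma\tau}<t\}$, which Theorem 3.4 describes.

- For $po$ it is an $F_\sigma$ subset of the compact set $U$. Its projection is therefore $\sigma$-compact.
- For $oo$ it is Borel, and for $op$ it is analytic. In both cases its projection is analytic.
- For $pp$ it is a countable union of complements of analytic sets. It lies in $\Delta_2$, so its projection lies in $\Sigma_2$.

For the converse, assume after rescaling that $0\le h\le1$. In the models $po$ and $op$, apply Theorem 3.4 to the function $(\theta,x)\mapsto h(\theta)$.

For the other two models, let $h\in\mathcal L_{d+1}$, with $d=0$ for $oo$ and $d=1$ for $pp$. Take $B\in\Sigma_d$ from Lemma 2.3, write $x=(s,\xi)$, and put
$$\chi(\theta,x)=\begin{cases}1,&(\theta,x)\in B,\\ s,&(\theta,x)\notin B.\end{cases}$$
The set $\{\chi>t\}$ equals $B\cup\{s>t\}$ for $t<1$ and is empty for $t\ge1$. Hence $-\chi\in\mathcal L_d$. By Theorem 3.4, $\chi$ occurs as $\varphi_{oo}$ when $d=0$ and as $\varphi_{pp}$ when $d=1$. By (2.1), $\min_x\chi(\theta,x)=h(\theta)$. □

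**Corollary 4.2.** *Let $\Theta=[0,1]$. Then $V_{po}$ is always Borel. The functions $V_{oo}$ and $V_{op}$ are always Lebesgue measurable. Each of $V_{oo},V_{op},V_{pp}$ fails to be Borel for some standard instance. If ZFC is consistent, it neither proves nor refutes that $V_{pp}$ is Lebesgue measurable for every standard instance.*

*Proof.* A set $A$ is in $\Sigma_d$ if and only if $1-1_A\in\mathcal L_d$. The first three assertions thus follow from Theorem 4.1 and Proposition 2.2(iii).

For the same reason, measurability of every $V_{pp}$ is equivalent to measurability of every $\boldsymbol\Sigma^1_2$ subset of $[0,1]$. This fails under Gödel's axiom of constructibility [5, Chapter 25]. It holds under Martin's axiom with the negation of the continuum hypothesis [10]. Both extensions are consistent relative to ZFC [5]. □

**Example 4.3.** Let $\Theta=[0,1]$ and let $A\subset\Theta$ be analytic but not Borel. In (3.1), choose the $E_n$ so that the complement of $\bigcup_nE_n$ projects onto $A$, and take $f_1=z$. Then $\varphi_{oo}$ is the indicator of $\bigcup_nE_n$, so $V_{oo}=1-1_A$. For the same data, $V_{po}\equiv1$.

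We turn to computation and suppress $\theta$. Define the continuous residual
$$\delta(x,y,z)=f_3(x,y,z)-\min_{z'\in Z}f_3(x,y,z'),$$
and, for $\alpha,\beta>0$, put
$$H_\alpha(x,w')=\max_{w\in W}\Big\{f_1(x,w)-\alpha\big[(f_2(x,w)-f_2(x,w'))_++\delta(x,w)\big]\Big\},$$
$$P(\alpha,\beta)=\min_{x\in X,\,w'\in W}\big\{H_\alpha(x,w')+\beta\,\delta(x,w')\big\}.$$
The copy $w'$ of the followers' variables is a device from pessimistic bilevel programming [8, 15]. Related bilevel penalties are surveyed in [12, Section 2].

**Theorem 4.4.** *For continuous data on compact boxes,*
$$V_{po}=\lim_{\alpha\to\infty}\ \lim_{\beta\to\infty}P(\alpha,\beta).\tag{4.1}$$

*Proof.* Let $g$ and $e\ge0$ be continuous on a compact set, and suppose $e$ has a zero. Then $\min(g+\beta e)$ increases to $\min\{g:e=0\}$ as $\beta\to\infty$, because every cluster point of the minimizers is a zero of $e$.

The inner limit in (4.1) is therefore $\min_\Gamma H_\alpha$. Since $H_\alpha$ decreases in $\alpha$, the outer limit is $\inf_\Gamma\inf_\alpha H_\alpha$. For $(x,w')\in\Gamma$, the same fact gives
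$$\inf_\alpha H_\alpha(x,w')=\max\{f_1(x,w):w\in\Gamma(x),\ f_2(x,w)\le f_2(x,w')\}.$$
The set on the right contains $\psi_o(x)$, and equals it when $w'\in\psi_o(x)$. The minimum over $w'\in\Gamma(x)$ is thus $\varphi_{po}(x)$, and (4.1) follows. □

To show that two limits are needed, we use the towers of algorithms of [1] with inexact information.

**Definition 4.5.** A *query* specifies one of the functions $f_i$, a partial derivative of any order $\ge0$, a point and a tolerance $\varepsilon>0$. An *oracle* for a $C^\infty$ instance assigns to each query an answer with error at most $\varepsilon$. An *algorithm* is a deterministic rule that makes finitely many adaptive queries and returns a real number. Its internal operations are unrestricted.

A value $V$ is *computable with $r$ limits* on a class of instances if there are algorithms $\mathcal A_{n_1,\dots,n_r}$ such that
$$V=\lim_{n_1\to\infty}\cdots\lim_{n_r\to\infty}\mathcal A_{n_1,\dots,n_r}$$
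for every instance in the class and every oracle for it.

**Theorem 4.6.** *On $C^\infty$ instances over given boxes, $V_{po}$ is computable with two limits. On standard instances with $X=Y=[0,1]^2$, even those in which all extrema are attained:*

(i) *$V_{po}$ is not computable with one limit;*

(ii) *none of $V_{oo},V_{op},V_{pp}$ is computable with finitely many limits.*

*Proof.* For positive integers $\alpha,\beta$, evaluate the formula for $P(\alpha,\beta)$ with all boxes replaced by grids of mesh $\beta^{-2}$, using tolerance $\beta^{-2}$. The data are Lipschitz, so the error is at most $C(1+\alpha+\beta)\beta^{-2}$, where $C$ depends only on the instance. This error vanishes in the inner limit of (4.1), which proves the first assertion.

For the lower bounds, let $\Theta$ be the Cantor set. In (i), take a countable dense set $A\subset\Theta$. It is $F_\sigma$, and by Baire's theorem it is not $G_\delta$. Thus $h=1-1_A$ belongs to $\mathcal L_0$ but is not of Baire class one. In (ii), take $A$ analytic and not Borel, so that $h=1-1_A\in\mathcal L_1\subset\mathcal L_2$ is not Borel. In either case, Theorem 4.1 gives a family of standard instances, indexed by $\theta$, with optimal value $h(\theta)$.

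The exact answer to a fixed query is continuous in $\theta$. On the Cantor set it can be approximated uniformly, within the tolerance, by a locally constant function. Fix such a function for every query. This defines an oracle for each $\theta$.

At a given $\theta$ an algorithm makes finitely many queries, and their answers are constant near $\theta$. Its output is therefore locally constant in $\theta$. One limit of such outputs is of Baire class one, and finitely many limits give a Borel function. This contradicts the choice of $h$. □

## 5. Problems with more than three levels

Let $k\ge3$. Level $j$ chooses $x_j$ in a compact box $X_j$ and has a continuous objective $f_j(\theta,x_1,\dots,x_k)$. A convention is a word $\sigma=\sigma_1\cdots\sigma_{k-1}$ in the letters $o,p$, where $\sigma_j$ is the attitude of level $j$ toward the ties below it.

At level $j$ we write $u=(\theta,x_1,\dots,x_{j-1})$. Put $R_k(u)=\arg\min_{x_k}f_k(u,x_k)$. For $j<k$, let $F_j(u,x_j)$ be the infimum of $f_j(u,x_j,\cdot)$ over $R_{j+1}(u,x_j)$ if $\sigma_j=o$, and the supremum if $\sigma_j=p$. Set
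$$v_j(u)=\inf_{x_j}F_j(u,x_j),$$
$$R_j(u)=\{(x_j,w):w\in R_{j+1}(u,x_j),\ f_j(u,x_j,w)=F_j(u,x_j)=v_j(u)\}.$$
The optimal value is $V_\sigma=v_1$. For $k=3$ these are the definitions of Section 1. Define
$$d(\sigma)=\begin{cases}k-3,&\text{if }\sigma=po\text{ or }\sigma\text{ ends with }opo,\\ k-1,&\text{if }\sigma\text{ ends with }pp,\\ k-2,&\text{otherwise.}\end{cases}$$

**Theorem 5.1.** *Fix $k\ge3$, a convention $\sigma$ and a nonempty compact set $\Theta\subset R^q$. The optimal value functions of continuous instances on compact boxes for which $R_2,\dots,R_k$ have nonempty values are exactly the members of $\mathcal L_{d(\sigma)}$. Each member is obtained with jointly convex $C^\infty$ objectives, affine $f_1$, and all extrema attained.*

*Proof.* **Necessity.** For $d\ge1$, say that level $j$ has property $(P_d)$ if $v_j\in\mathcal L_d$ and there is a set $A\in\Sigma_d$ with
$$w\in R_j(u)\iff(u,w,v_j(u))\in A.$$
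We use the fact that a $\Delta_d$-measurable real function $g$ has its graph in $\Delta_d$. Indeed, $s\ne g(u)$ means that some rational number lies strictly between $s$ and $g(u)$.

(a) *If $gph\,R_{j+1}\in\Delta_d$ and $F_j$ is $\Delta_d$-measurable, then level $j$ has $(P_d)$.*

The set $\{v_j<t\}$ is the projection of $\{F_j<t\}$, and we may take
$$A=\{(u,x_j,w,s):w\in R_{j+1}(u,x_j),\ f_j(u,x_j,w)=s=F_j(u,x_j)\}.$$

(b) *If $gph\,R_{j+1}$ is Borel, then level $j$ has $(P_1)$ when $\sigma_j=o$, and $(P_2)$ when $\sigma_j=p$.*

If $\sigma_j=p$, the sets $\{F_j>t\}$ are analytic, and (a) applies with $d=2$. If $\sigma_j=o$, then $\{v_j<t\}$ is a projection of $gph\,R_{j+1}\cap\{f_j<t\}$, so it is analytic. Moreover $v_j\le F_j\le f_j$ on $gph\,R_{j+1}$, so the Borel set
$$A=\{(u,x_j,w,s):w\in R_{j+1}(u,x_j),\ f_j(u,x_j,w)=s\}$$
has the required property.

(c) *If level $j+1$ has $(P_d)$, then level $j$ has $(P_{d+1})$.*

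Write $u'=(u,x_j)$. For any $B\in\Sigma_d$, the set $\{(u',w):(u',w,v_{j+1}(u'))\in B\}$ is the projection of $\{s=v_{j+1}(u')\}\cap B$. Its complement is the projection of $\{s=v_{j+1}(u')\}\setminus B$. Both lie in $\Sigma_{d+1}$, so the set lies in $\Delta_{d+1}$. The same holds when the variable $w$ is absent.

Taking for $B$ the set $A$ given by $(P_d)$, we get $gph\,R_{j+1}\in\Delta_{d+1}$. If $\sigma_j=o$, then $F_j(u')<t$ if and only if $(u',v_{j+1}(u'))$ belongs to the $\Sigma_d$ set
$$\{(u',s):(u',w,s)\in A\text{ and }f_j(u',w)<t\text{ for some }w\}.$$
If $\sigma_j=p$, the same holds with both inequalities reversed. So $F_j$ is $\Delta_{d+1}$-measurable, and (a) applies.

The last three levels form a parametric trilevel problem, so $gph\,R_{k-1}$ is Borel by Proposition 3.2. Suppose first that $\sigma$ does not end with $po$. Apply (b) at level $k-2$ and then (c) $k-3$ times. This gives $V_\sigma\in\mathcal L_{k-2}$ for the endings $oo$ and $op$, and $V_\sigma\in\mathcal L_{k-1}$ for the ending $pp$.

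Now suppose that $\sigma$ ends with $po$. The case $k=3$ is Theorem 4.1. For $k\ge4$, the functions $F_{k-2}$ and $v_{k-2}$ are Borel by Theorems 3.4 and 4.1, so $gph\,R_{k-2}$ is Borel. Apply (b) at level $k-3$ and then (c) $k-4$ times. This gives $V_\sigma\in\mathcal L_{k-3}$ for the ending $opo$, and $V_\sigma\in\mathcal L_{k-2}$ for the ending $ppo$.

**Sufficiency.** We use induction on $k$, for all $\Theta$ simultaneously. Theorem 4.1 covers $k=3$. For $\sigma=ppo$ we have $d(\sigma)=d(pp)$, and it suffices to append to a $pp$ instance a fourth level with $X_4=[0,1]$ and $f_4=x_4$.

Every other word of length at least three has the form $\sigma=\sigma_1\sigma'$ with $d(\sigma)=d(\sigma')+1$. As in hardness proofs for linear problems [6], we add a level that opposes the previous leader.

Let $h\in\mathcal L_{d(\sigma)}$, rescaled so that $0\le h\le1$, and take $B\in\Sigma_{d(\sigma')}$ from Lemma 2.3. By induction, $1-1_B$ is the optimal value of a $\sigma'$ instance with parameter $(\theta,s,\xi)\in\Theta\times[0,1]^2$. Number its levels $2,\dots,k$, so that $f_2$ is affine. Add a top level with
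$$x_1=(s,\xi),\qquad f_1=s+1-f_2.$$
The set $R_2(\theta,x_1)$ is nonempty, and $f_2=1-1_B(\theta,x_1)$ on it. Hence $F_1=s+1_B$ for either value of $\sigma_1$. By (2.1) and $h\le1$, the minimum of $F_1(\theta,\cdot)$ is attained and equals $h(\theta)$. □

In particular, among all conventions with $k\ge3$, only $po$ always has a Borel optimal value. By the argument of Corollary 4.2, if ZFC is consistent, it proves Lebesgue measurability of all optimal values for exactly four of these conventions: $po$, $oo$, $op$ and $opo$.

## 6. Conclusions

For continuous data on compact boxes, the mixed convention of PTOPM is the only optimistic or pessimistic convention with at least three levels whose optimal value is always Borel. Its value is given by the double limit (4.1), and no single limit of algorithms in the sense of Definition 4.5 can replace it. Smoothness, joint convexity and attainment of all extrema do not make the other models Borel.

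These are worst-case results, and the constructions use $C^\infty$ functions that are not real analytic. For polynomial data and a semialgebraic parameter set, all the value functions considered here are semialgebraic by the Tarski–Seidenberg theorem.
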